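\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{{\sc Assumption}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\he}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\te}{\mathrm{te}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\tz}{\tilde z}
\newcommand{\tr}{\tilde r}
\newcommand{\cn}[1]{\|#1\|_{\ast}}
\allowdisplaybreaks

\begin{document}
\title{Near-Oracle Inference from Open-Set Label Shift Data with Learned Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density ratio models identify class proportions under open-set label shift even when the classes overlap. The available inference requires a correctly specified feature map and exactly one novel class. We remove both requirements. The known classes are nonparametric. The novel population is modeled only through the law of the unknown known-class logits, which is a possibly infinite mixture of exponential tilts from a given compact set. Under tail conditions, and given any classifier whose error is at most a known $\rho$, we construct confidence intervals with finite-sample coverage. Let $\eps=N^{-1/2}+\rho^2$, where $N$ is the sample size. Under a moment condition on the logits, the expected length at every distribution is at most a constant times a local modulus of continuity at $\eps^{1-o(1)}$. For bounded log density ratios and under mild side conditions, no valid interval improves on the order of this modulus at $\eps$. The $N^{-1/2}$ part of the lower bound holds even for an oracle that knows the features. If the logits have rich support and the tilts are separated from the known classes, the same intervals have length $O(\eps)$ for any finite, unknown number of novel classes, including zero. We also find the exact exponent of the oracle's worst-case rate over all mixtures, which the intervals attain when $\rho\le N^{-1/4}$.
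\end{abstract}

\section{Introduction}
\subsection{Open-Set Label Shift with Unknown Features}

In the open-set label shift (OSLS) problem of \citet{garg}, one observes independent labeled samples from known classes $F_0,\dots,F_{K-1}$ and an unlabeled test sample from
\begin{equation}\label{test}
P_\te=\sum_{k=0}^{K}\pi_kF_k .
\end{equation}
Here $F_K$ is the novel population, which collects everything absent from training. The aims are to obtain confidence intervals for $\pi_0,\dots,\pi_K$ and to classify the test observations. Some restriction on $F_K$ is unavoidable, since otherwise it can absorb part of any known class.

\citet{liu} restrict it through the density ratio model (DRM) of \citet{anderson},
\begin{equation}\label{drm}
dF_k/dF_0=\exp\{\alpha_k+\beta_k^\T\phi(x)\},\qquad k=1,\dots,K,
\end{equation}
with $F_0$ unspecified. They obtain root-$N$ estimators and empirical likelihood intervals for overlapping classes. Their theory takes $\phi$ as known, takes $F_K$ to be a single class, and assumes $\pi_K>0$. In applications such as image recognition, however, the features are learned, and the number of unseen classes is unknown and may be zero. This paper determines how accurately the proportions can be inferred in that situation.

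\subsection{Challenges and Related Work}

There are three difficulties. First, if $\phi$ is simply left free, then \eqref{drm} holds for any mutually absolutely continuous distributions and identifies nothing. Second, learned features converge more slowly than $N^{-1/2}$. Third, an unrestricted number of novel classes creates a severely ill-posed inverse problem, which amplifies the error in the features.

One line of work avoids feature maps by assuming irreducibility or separability \citep{blanchard,garg}. These conditions fail when the density ratios between the classes are bounded. Alternatives use side information \citep{zhu} or conditional independence \citep{hirose}. Reducing the covariates to a classifier output is also an established device \citep{jain}.

A second line develops the DRM. \citet{ztl} treat label noise with a given basis. For positive-unlabeled data, \citet{lxs} allow a nonparametric log ratio that is additive over blocks of coordinates. \citet{zc} estimate the basis from the log density ratios of several fully observed populations, and a related idea underlies \citet{hm}. The closest paper is \citet{liu}, whose discussion proposes learning the ratios between known classes by machine learning. We know of no earlier optimality theory for OSLS intervals with learned features.

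A third line supplies our tools. The modulus of continuity comes from \citet{dl}, and its use as a benchmark at each distribution from \citet{clx}. Optimizing a functional over a confidence set of mixing measures follows \citet{iw}. Our bias correction is an orthogonal moment in the sense of \citet{newey} and \citet{dml}. We treat the learner as a black box, as in \citet{bkw}. For finite mixtures we use classical polynomial majorants \citep{ks} and a moment comparison in the style of \citet{wy}.

\subsection{Contributions and Overview}

We model only the law of the known-class logits under $F_K$. Let $\rho$ bound the error of the learner, put $\eps=N^{-1/2}+\rho^2$, and let $\omega_k$ be the local modulus of $\pi_k$ in the problem where the features are known. All upper bounds below use the sampling, tail and learner conditions of Assumptions~\ref{a1} and~\ref{a2}.

\begin{enumerate}
\item We construct intervals, by convex optimization, with simultaneous finite-sample coverage. The novel population may be absent or may consist of infinitely many classes.
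\item Under a moment condition on the logits, the expected length is at most $C\omega_k(\eps^{1-o(1)})$ at every distribution (Theorem~\ref{upper}). If the ratios are bounded, the logits have a density bounded below on a convex support, and $\rho\le N^{-1/4-\gamma}$ for some $\gamma>0$, the length is within a power of $\log N$ of $\omega_k(N^{-1/2})$.
\item Under an overlap condition, an oracle that knows $F_0,\dots,F_{K-1}$ needs length $c\,\omega_k(N^{-1/2})$. With bounded log ratios, fully learned features, an irrelevant continuous covariate and $\rho\ge N^{-1/2}$, every valid interval needs length $c\,\omega_k(\eps)$ (Theorem~\ref{lower}). These bounds hold at each such distribution.
\item For logits with rich support and tilts separated from the known classes, the length is $O(\eps)$ whenever there are finitely many novel classes. Over all mixtures, we find the oracle's worst-case rate with the exact constant in its exponent, and attain it when $\rho\le N^{-1/4}$ (Theorem~\ref{rates}).
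\end{enumerate}

Section~\ref{s2} gives the model, Section~\ref{s3} the method and the theorems, and Section~\ref{s4} a classifier. Section~\ref{s5} discusses limitations. The proofs are in the Appendix.

\section{Identifiability under a Logit Tilt Model}\label{s2}

Suppose that $F_0,\dots,F_{K-1}$ are mutually absolutely continuous and that $F_K\ll F_0$. Write $\e_0$ for expectation under $F_0$, $\|\cdot\|$ for the $L^2(F_0)$ norm, and $|\cdot|$ for the Euclidean norm. Define the unknown functions
\[
z_k=\log\frac{dF_k}{dF_0}\quad(0\le k<K),\qquad s=\pi_K\frac{dF_K}{dF_0},\qquad
r=\frac{dP_\te}{dF_0}=\sum_{k<K}\pi_ke^{z_k}+s .
\]
Let $z=(z_1,\dots,z_{K-1},\psi^\T)^\T\in\R^p$, $p\ge1$, where $\psi$ is an optional vector of prespecified features. In the main case $\psi$ is absent and $p=K-1$.

Put $v_0=0$, let $v_k$ be the $k$th unit vector, and let $V=\{v_0,\dots,v_{K-1}\}$. The law of $z$ in class $k$ is automatically the tilt by $e^{v_k^\T z}$ of its law in class $0$. We assume that the novel classes behave in the same way with other coefficients. That is, for a given nonempty compact set $A\subset\R^p$ disjoint from $V$ and an unknown finite measure $\mu\ge0$ on $A$,
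\begin{equation}\label{model}
\e_0(s\mid z)=\int_A e^{a^\T z}\,d\mu(a).
\end{equation}
The conditional law of $X$ given $z$ in the novel population is not modeled.

Suppose that the known classes and any number of novel classes follow \eqref{drm}. Then \eqref{model} holds in each of the following cases, provided the resulting coefficients $a$ lie in $A$.
\begin{itemize}
\item \emph{Unknown $\phi$ and diverse known classes.} If $\beta_1,\dots,\beta_{K-1}$ span the feature space, every novel log ratio is an affine function of the logits.
\item \emph{Unknown Gaussian $\phi$ of any dimension.} If $\phi(X)$ is Gaussian under $F_0$, regress the novel log ratio on $z$. The residual is independent of $z$, which gives \eqref{model}. For example, the simulation design of \citet{liu}, observed through any unknown invertible transformation, satisfies \eqref{model} with one atom at $(5/59,29/59)$.
\item \emph{Known $\phi$.} Take $\psi=\phi$. This contains the model of \citet{liu}.
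\end{itemize}

For a measure $\theta$ on $A\cup V$, put
\[
L_\theta(t)=\int e^{a^\T t}d\theta(a),\qquad \pi_k(\theta)=\theta(\{v_k\})\ \ (k<K),\qquad \pi_K(\theta)=1-\sum_{k<K}\pi_k(\theta).
\]
A superscript $o$ marks true values. With $\theta^o=\sum_{k<K}\pi_k^o\delta_{v_k}+\mu^o$, the model gives
\begin{equation}\label{key}
\e_0(r\mid z)=L_{\theta^o}(z).
\end{equation}

A classifier trained on separate data to distinguish the $K+1$ samples yields estimates $\tz$ of $z$ and $\tr\ge0$ of $r$. We regard them as fixed functions, and the $\psi$ coordinates of $\tz$ are exact. Let $N$ be the total size of the remaining samples, and put
\[
Y=1+|z|+|\tz|+\log(1+r)+\log(1+\tr),\qquad \Delta=|\tz-z|+|\tr-r| .
\]

\begin{assumption}\label{a1}
Each of the $K+1$ samples has size at least $c_0N$, where $c_0>0$.
\end{assumption}

\begin{assumption}\label{a2}
For known $B\ge1$, $\tau\in[0,1)$ and $\rho\in[0,1]$, and for all integers $j\ge0$,
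\[
\e_0(Y^j)\le B^jj^{\tau j},\qquad \e_0(Y^j\Delta^2)\le\rho^2B^jj^{\tau j}\qquad(0^0=1).
\]
\end{assumption}

For $\tau=0$, Assumption~\ref{a2} says that $Y\le B$ and $\|\Delta\|\le\rho$. The value $\tau=1/2$ allows Gaussian logits. By the Cauchy--Schwarz inequality, the second bound follows from the first and $\e_0\Delta^4\le\rho^4$, after doubling $B$.

Let $\cP_D$ be the space of polynomials of degree at most $D$. For $P(t)=\sum_m c_mt^m$, where $m$ is a multi-index of order $|m|$, define $\cn{P}^2=\sum_mc_m^2|m|^{2\tau|m|}$.

\begin{assumption}\label{a3}
There is $\Lambda\ge1$ such that, for every $D\ge1$ and $P\in\cP_D$, some $P^*\in\cP_D$ satisfies $P^*(z)=P(z)$ almost surely and $\cn{P^*}\le\Lambda^D\|P(z)\|$.
\end{assumption}

Thus the nonzero eigenvalues of the scaled moment matrices of $z$ decay at most geometrically. The logits may be collinear. To allow for this, let $z_*=\e_0z$, and identify the range of the covariance matrix of $z$ with $\R^q$ through an orthonormal basis. Write $\bar a\in\R^q$ for the orthogonal projection of $a$, and put $y=\overline{z-z_*}$. Then $a^\T z=a^\T z_*+\bar a^\T y$ almost surely.

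\begin{assumption}\label{a4}
(i) No nonzero polynomial on $\R^q$ vanishes almost surely at $y$. (ii) For some $\sigma>0$, $|\bar a-\bar v_k|\ge\sigma$ for all $k<K$ and all $a\in(A\cup V)\setminus\{v_k\}$.
\end{assumption}

\begin{lemma}\label{suff}
Assumptions~\ref{a3} and~\ref{a4}(i) hold in each of the following cases.
\begin{enumerate}
\item[(a)] $\tau=0$, and the law of $y$ dominates a positive multiple of Lebesgue measure on some ball.
\item[(b)] $\tau=1/2$, and $z$ is Gaussian under $F_0$.
\end{enumerate}
Assumption~\ref{a3} also holds whenever $z$ has finite support.
\end{lemma}

\begin{lemma}\label{ident}
Under \eqref{model} and Assumptions~\ref{a2}--\ref{a4}, the distributions $F_0,\dots,F_{K-1}$ and $P_\te$ determine $\pi_0,\dots,\pi_K$.
\end{lemma}

Assumption~\ref{a4}(ii) is automatic when $z$ has a nonsingular covariance matrix. Theorems~\ref{upper} and~\ref{lower} do not use Assumption~\ref{a4}, so they also cover partially identified problems.

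\section{Corrected Moment Method}\label{s3}
\subsection{Estimating Equations}

Fix $R\ge1$ with $|a|\le R$ on $A$. Let $\Theta$ be the set of nonnegative measures on $A\cup V$ of mass at most $e^{RB}$. Let $\cM$ be the set of nonnegative measures on $A\cup V$ with $\e_0L_\theta(z)=1$. Jensen's inequality gives $\e_0e^{a^\T z}\ge e^{-RB}$, so $\theta^o\in\cM\subset\Theta$.

By \eqref{key}, $\e_\te P(z)=\e_0\{P(z)L_{\theta^o}(z)\}$ for every polynomial $P$. Replacing $z$ by $\tz$ causes an error of first order, which the labeled samples can remove. Put
\[
h_x(t)=P(t)\{\tr(x)-L_\theta(t)\},\qquad \chi_k(x)=(\partial_kh_x)(\tz(x)).
\]
Writing $\he_k$ and $\he_\te$ for sample means, define
\begin{equation}\label{T}
T(P,\theta)=\he_\te\{P(\tz)\}-\he_0\{P(\tz)L_\theta(\tz)\}+\sum_{k=1}^{K-1}\big\{\he_k(e^{-\tz_k}\chi_k)-\he_0(\chi_k)\big\}.
\end{equation}
This statistic is linear in $P$ and affine in $\theta$.

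Fix $\alpha\in(0,1/2)$. From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha,c_0,K,p,R,B,\tau$, on $\Lambda$ and $\sigma$ when those assumptions are in force, and on any further quantities that we name.

\begin{proposition}\label{bias}
Under \eqref{model} and Assumption~\ref{a2}, for all $D\ge1$, $P\in\cP_D$ and $\theta\in\Theta$,
\[
\big|\e T(P,\theta)-\e_0[P(z)\{L_{\theta^o}(z)-L_\theta(z)\}]\big|\le C^D\rho^2\cn{P}.
\]
\end{proposition}

\subsection{Convex Algorithm}

Let $w=(1+\tr)\exp(3R|\tz|_1)$, where $|\cdot|_1$ is the $\ell_1$ norm, and let $d_D=\binom{D+p}{p}$. Define
\[
\widehat Q(P)=\sum_{k\in\{0,\dots,K-1,\te\}}\he_k\big[w^2\{P(\tz)^2+|\nabla P(\tz)|^2\}\big],\qquad
\lambda_D=C_1^D(N^{-1/2}+N\rho^4).
\]
The confidence set $\widehat\Theta$ consists of all $\theta\in\Theta$ such that
\begin{equation}\label{set}
|T(P,\theta)|\le C_1D^2(d_D/N)^{1/2}\{\widehat Q(P)+\lambda_D\cn{P}^2\}^{1/2}
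\quad\text{for all }P\in\cP_D,\ 1\le D\le\log N .
\end{equation}
The constant $C_1$ depends only on $\alpha,c_0,K,p,R,B,\tau$ and is chosen in Appendix~\ref{pu}. For each $D$, condition \eqref{set} is a single convex quadratic constraint on the vector $(T(t^m,\theta))_{|m|\le D}$. Each endpoint in Algorithm~\ref{alg} therefore solves a convex program over measures.

\begin{algorithm}[ht]
\caption{Confidence Intervals for the Class Proportions}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} the $K+1$ samples, the learned functions $(\tz,\tr)$, and $A,B,\tau,\rho,\alpha$.
\State Form $T$ and $\widehat Q$ on the monomials of degree at most $\log N$.
\State For $k=0,\dots,K$, minimize and maximize $\pi_k(\theta)$ over $\Theta$ subject to \eqref{set}.
\State \textbf{Output:} the intervals $I_k=\{\pi_k(\theta):\theta\in\widehat\Theta\}$.
\end{algorithmic}
\end{algorithm}

The algorithm does not use $\Lambda$ or the number of novel classes. For fixed $R$, the set $\widehat\Theta$ grows with $A$. Hence, whenever a data-dependent choice of $A$ lies between two fixed sets, its intervals lie between theirs. This is useful for collinear logits, where one may discard each $a$ for which some $(a-v_k)^\T\tz$ has a small sample variance.

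\subsection{Theoretical Properties}

Define the local modulus
\begin{equation}\label{omega}
\omega_k(t)=\sup\big\{|\pi_k(\theta)-\pi_k^o|:\ \theta\in\cM,\ \|L_\theta(z)-L_{\theta^o}(z)\|\le t\big\}.
\end{equation}
It depends on the true distribution and does not involve the learner. Let $\cE_k=\sup_{\theta\in\widehat\Theta}|\pi_k(\theta)-\pi_k^o|$, with $\cE_k=0$ if $\widehat\Theta$ is empty. The length of $I_k$ satisfies $|I_k|\le2\cE_k$. Put
\[
\eps=N^{-1/2}+\rho^2,\qquad \ell(t)=\frac{\log(1/t)}{\log\log(1/t)}\quad(0<t\le1/20).
\]

\begin{theorem}\label{upper}
Assume \eqref{model} and Assumptions~\ref{a1}--\ref{a2}.
\begin{enumerate}
\item[(i)] With probability at least $1-\alpha$, $\pi_k^o\in I_k$ for all $k=0,\dots,K$.
\item[(ii)] If Assumption~\ref{a3} holds and $\eps\le1/20$, then for every $k$,
\[
\e\,\cE_k\le C\,\omega_k\big(e^{C\ell(\eps)}\eps\big)=C\,\omega_k\big(\eps^{1-o(1)}\big).
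\]
\item[(iii)] Suppose that $\tau=0$, that the support of $y$ is a convex body on which $y$ has a density bounded below, and that $\rho\le N^{-1/4-\gamma}$ for some $\gamma>0$. Then for every $k$,
\[
\e\,\cE_k\le C(\log N)^{2p+4}\,\omega_k(N^{-1/2}),
\]
where $C$ also depends on $\gamma$, the body and the density bound.
\end{enumerate}
\end{theorem}

The next theorem gives lower bounds at individual distributions. The competing interval may be designed for the distribution at which it is evaluated.

\begin{theorem}\label{lower}
Fix a distribution satisfying \eqref{model} and the tail bound in Assumption~\ref{a2}. Fix also $k\in\{0,\dots,K\}$ and $b\in(0,1]$.
\begin{enumerate}
\item[(i)] Suppose that $r\ge b$ and $s\ge b\,\e_0(s\mid z)$. Let $I$ be an interval based on $n$ test observations and exact knowledge of $F_0,\dots,F_{K-1}$. If $I$ covers $\pi_k$ with probability at least $1-\alpha$ for every test distribution allowed by \eqref{test} and \eqref{model}, then
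\[
\e|I|\ge c\,\omega_k(n^{-1/2}),
\]
where $c$ depends only on $\alpha$ and $b$.
\item[(ii)] Suppose that $p=K-1$, $|z|\le1/b$, $b\le s\le1/b$ and $N^{-1/2}\le\rho\le1$. Suppose that $X=(X_1,U)$, where $U$ is uniform on $[0,1)$ and independent of $X_1$ under $F_0$, and that $z$ and $r$ depend only on $X_1$. Take $(\tz,\tr)=(z,r)$, $\tau=0$ and $B\ge B_1$, where $B_1$ is a sufficiently large constant depending only on $b,K,R$. If $I$ covers $\pi_k$ with probability at least $1-\alpha$ whenever \eqref{model} and Assumption~\ref{a2} hold with these $\tz,\tr,B,\rho$, then
\[
\e|I|\ge c\,\omega_k(\eps),
\]
where $c$ depends only on $\alpha,b,K,R$.
\end{enumerate}
\end{theorem}

Under the conditions of Theorems~\ref{upper}(ii) and~\ref{lower}(i), a learner with $\rho\le N^{-1/4}$ therefore matches, up to a constant, an oracle that has $N^{1-o(1)}$ test observations. Theorem~\ref{lower}(ii) shows that the term $\rho^2$ is a real cost of learning the features.

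We now evaluate the rates. For $k<K$, define
\[
e_{k,D}=\inf\Big\{\sup_{a\in A}|P(\bar a)|:\ P\in\cP_D,\ P(\bar v_k)=1\Big\},\qquad
g_k=\sup_{D\ge1}\frac1D\log\frac1{e_{k,D}},
\]
and let $g_K=\min_{k<K}g_k$. Here $g_k$ is the logarithm of Siciak's extremal function of $\bar A=\{\bar a:a\in A\}$ at $\bar v_k$ \citep{klimek}. Under Assumption~\ref{a4}(ii) it is positive, as the polynomial $1-|\bar a-\bar v_k|^2/(4R^2)$ shows. It is finite if $\bar A$ has an interior point, by Chebyshev's bound on the growth of a polynomial outside an interval.

\begin{theorem}\label{rates}
Assume \eqref{model} and Assumptions~\ref{a1}--\ref{a4}, and let $k\in\{0,\dots,K\}$.
\begin{enumerate}
\item[(i)] If $\mu^o$ is supported on at most $J\ge0$ points, then
\[
\e\,\cE_k\le C_J(N^{-1/2}+\rho^2).
\]
The constant $C_J$ does not depend on the masses of these points or on the distances between them.
\item[(ii)] Fix the law of $z$ under $F_0$, and suppose that $g_0,\dots,g_{K-1}$ are finite. As $t\to0$,
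\begin{equation}\label{worst}
\sup_{\theta^o\in\cM}\omega_k(t)=\exp\Big\{-\frac{g_k+o(1)}{1-\tau}\,\ell(t)\Big\}.
\end{equation}
As $\eps\to0$, $\e\,\cE_k$ is uniformly bounded by the right side at $t=\eps$. As $n\to\infty$, every oracle interval as in Theorem~\ref{lower}(i) has worst-case expected length at least the right side at $t=n^{-1/2}$.
\end{enumerate}
\end{theorem}

Thus, for $\rho\le N^{-1/4}$, the intervals are valid over a model in which even an oracle has no polynomial worst-case rate, and yet they have length $O(N^{-1/2})$ at every finite mixture.

\section{Classification with Learned Features}\label{s4}

Let $q(k,j)\in[0,1]$ be the cost of assigning label $j$ to class $k$, with $q(k,k)=0$. The loss of a classifier is its expected cost in the test population. For $\theta\in\Theta$, define the scores $\hat s_k=\pi_k(\theta)e^{\tz_k}$ for $k<K$, where $\tz_0=0$, and $\hat s_K=\tr-\sum_{k<K}\hat s_k$. Let
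\[
\mathcal C_\theta(x)=\arg\min_{0\le j\le K}\sum_{k=0}^Kq(k,j)\hat s_k(x).
\]

\begin{proposition}\label{class}
Under \eqref{model} and Assumption~\ref{a2}, for every $\theta\in\widehat\Theta$ the loss of $\mathcal C_\theta$ exceeds the Bayes loss by at most $C(\rho+\sum_{k<K}\cE_k)$.
\end{proposition}

Under the conditions of Theorem~\ref{rates}(i), this bound is $O_p(\rho+N^{-1/2})$.

\section{Discussion}\label{s5}

Under the logit tilt model, inference on class proportions needs neither a prespecified feature map nor the number of novel classes. Within the scope of Theorems~\ref{upper} and~\ref{lower}, the attainable accuracy at each distribution is the oracle's modulus at the noise level $N^{-1/2}+\rho^2$, up to a subpolynomial factor in that level.

The results have limitations. The constant $C_1$ is conservative, so a practical calibration remains to be developed, and we report no numerical study. The dimensions $K$ and $p$ are fixed, and the novel population must be absolutely continuous with respect to $F_0$. The bound $\rho$ must be supplied. Theorem~\ref{lower}(ii) shows that its cost is paid even when the learner happens to be exact. Finally, we do not know whether the extra factors in Theorem~\ref{upper}(ii)--(iii) are necessary for infinite mixtures.

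\appendix
\section{Appendix: Proofs}

\subsection{Preliminary Bounds}

Expand the exponential and use $(i+j)^{i+j}\le2^{i+j}i^ij^j$. Since $\tau<1$, Assumption~\ref{a2} gives, for each fixed $c'\ge0$,
\[
\e_0(Y^je^{c'Y})\le C^{j+1}j^{\tau j},\qquad \e_0(Y^je^{c'Y}\Delta^2)\le C^{j+1}j^{\tau j}\rho^2 .
\]
Let $H_D=\sum_{j=0}^DY^jj^{-\tau j}\ge1$. For $D\ge1$, $P\in\cP_D$ and $|t|\le Y$, it follows that
\begin{gather}
|P(t)|+|\nabla P(t)|+|\nabla^2P(t)|\le C^D\cn{P}H_D,\label{env}\\
\e_0(H_D^4e^{c'Y})\le C^D,\qquad \e_0(H_D^2e^{c'Y}\Delta^2)\le C^D\rho^2.\label{mom}
\end{gather}

Next suppose that $|u_j(t)|\le\kappa C^j|t|^j/j!$ for $j\ge1$. Then $\|u_j(z)\|\le\kappa C^jj^{-(1-\tau)j}$. Since $(D+i)^{D+i}\ge D^Di^i$,
\begin{equation}\label{tail}
\Big\|\sum_{j>D}u_j(z)\Big\|\le\kappa\,C^DD^{-(1-\tau)D}.
\end{equation}
The same bound holds with $y$ in place of $z$, because $|y|\le(B+1)Y$. It applies with $\kappa=C$ to the Taylor series of $L_\nu$ for any signed measure $\nu$ on the ball of radius $R$ with total variation at most $C$.

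Composition with an affine map whose coefficients are bounded multiplies $\cn{\cdot}$ on $\cP_D$ by at most $C^D$. Indeed, a monomial of degree $j$ becomes a polynomial of degree at most $j$ whose absolute coefficients sum to at most $C^j$. Also $j^{\tau j}$ is nondecreasing and $d_D\le C^D$.

Under Assumptions~\ref{a3} and~\ref{a4}(i), every polynomial $P$ of degree at most $D$ on $\R^q$ satisfies
\begin{equation}\label{remez}
\cn{P}\le C^D\|P(y)\|.
\end{equation}
To see this, apply Assumption~\ref{a3} to $t\mapsto P(\overline{t-z_*})$ and restrict the resulting $P^*$ to the affine hull of the support of $z$. In the coordinate $y$, the restriction equals $P$ by Assumption~\ref{a4}(i).

For $\theta\in\Theta$, let $\bar\theta$ be the image of $e^{a^\T z_*}d\theta(a)$ under $a\mapsto\bar a$. Then $L_\theta(z)=L_{\bar\theta}(y)$. Under Assumption~\ref{a4}(ii),
\begin{equation}\label{atom}
\bar\theta(\{\bar v_k\})=e^{v_k^\T z_*}\pi_k(\theta),\qquad k<K.
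\end{equation}

\begin{lemma}\label{mod}
(a) For $t'\ge t>0$, $\omega_k(t')\le(t'/t)\omega_k(t)$. (b) For $0<t\le1$, $\omega_k(t)\ge ct$. (c) For $\theta\in\Theta$, $u=L_\theta(z)-L_{\theta^o}(z)$ and $0<t\le1$,
\[
|\pi_k(\theta)-\pi_k^o|\le C(1+\|u\|/t)\,\omega_k(t).
\]
\end{lemma}

\begin{proof}
The set $\cM$ is convex and $\pi_k$ is affine, so shrinking $\theta$ toward $\theta^o$ proves (a). The normalized point masses show that $\pi_k$ takes both values $0$ and $1$ on $\cM$. Also $\|L_\theta(z)\|\le C$ on $\Theta$. Thus $\omega_k(C)\ge1/2$, and (a) gives (b).

For (c), note that $|\e_0L_\theta(z)-1|\le\|u\|$. If $\|u\|\le1/2$, dividing $\theta$ by $\e_0L_\theta(z)$ places it in $\cM$. This changes $\pi_k(\theta)$, and $L_\theta(z)$ in norm, by at most $C\|u\|$. Hence $|\pi_k(\theta)-\pi_k^o|\le\omega_k(C\|u\|)+C\|u\|$. The same inequality holds for $\|u\|>1/2$, since its left side is bounded. Now apply (a) and (b).
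\end{proof}

\subsection{Proofs of Lemmas~\ref{suff} and~\ref{ident}}

\begin{proof}[Proof of Lemma~\ref{suff}]
Assumption~\ref{a4}(i) is clear in cases (a) and (b). In both cases, let $P^*$ be $P$ composed with the orthogonal projection onto the affine hull of the support of $z$. By the remark on affine maps, it suffices to prove \eqref{remez} in any fixed affine coordinates on $\R^q$.

In case (a), choose coordinates in which the ball contains $[-1,1]^q$. Expand $P$ in products of orthonormal Legendre polynomials. The coefficient vector has norm at most $C\|P(y)\|$, and each product has $\cn{\cdot}\le C^D$.

In case (b), make $y$ standard normal and use orthonormal Hermite polynomials. In the one of degree $j$, the coefficient of $t^{j-2i}$ has absolute value $\sqrt{j!}/\{2^ii!(j-2i)!\}$. Multiplied by $\sqrt{(j-2i)!}$, this is at most $3^{j/2}$ by the multinomial theorem. Since $|m|^{|m|}\le C^{|m|}m!$, each product again has $\cn{\cdot}\le C^D$.

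If $z$ has finite support, the spaces $\{P(z):P\in\cP_D\}$ stop growing at some $D_0$. Choose a linear right inverse of $P\mapsto P(z)$ for each $D\le D_0$, and use the last one for larger $D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ident}]
The observed distributions determine $z$ and $\e_0(r\mid z)$. Suppose that $\theta$ and $\theta^o$ both satisfy \eqref{key}, and put $\nu=\bar\theta-\bar\theta^o$. Then $L_\nu(y)=0$. By \eqref{tail} and \eqref{remez}, the degree-$D$ Taylor polynomial $P_D$ of $L_\nu$ satisfies $\cn{P_D}\le C^DD^{-(1-\tau)D}\to0$. All moments of the compactly supported measure $\nu$ therefore vanish, so $\nu=0$. Apply \eqref{atom}.
\end{proof}

\subsection{Proof of Proposition~\ref{bias}}

Put $\eta=z-\tz$. Its $\psi$ coordinates are zero. Since $dF_k=e^{z_k}dF_0$,
\[
\e T(P,\theta)=\e_0\Big[P(\tz)(r-\tr)+h_X(\tz)+\sum_{k=1}^{K-1}\partial_kh_X(\tz)(e^{\eta_k}-1)\Big].
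\]
By \eqref{key},
\[
\e_0[P(z)\{L_{\theta^o}(z)-L_\theta(z)\}]=\e_0[P(z)(r-\tr)+h_X(z)].
\]
The difference between the two integrands is
\[
\{P(\tz)-P(z)\}(r-\tr)+\{h_X(\tz)+\eta^\T\nabla h_X(\tz)-h_X(z)\}+\sum_{k=1}^{K-1}\partial_kh_X(\tz)(e^{\eta_k}-1-\eta_k).
\]
By Taylor's theorem and \eqref{env}, each term is at most $C^D\cn{P}H_De^{CY}\Delta^2$ in absolute value. Apply \eqref{mom}. \qed

\subsection{Proof of Theorem~\ref{upper}}\label{pu}

\emph{Step 1: stochastic errors.} Let $Q(P)=\e\widehat Q(P)$. With the convention $0/0=0$, define
\[
\zeta_D=\sup_{\theta\in\Theta}\sup_{P\in\cP_D}\frac{|T(P,\theta)-\e T(P,\theta)|}{\{d_DQ(P)/N\}^{1/2}},\qquad
\xi_D=N^{1/2}\sup_{P\in\cP_D}\frac{|\widehat Q(P)-Q(P)|}{\cn{P}^2}.
\]
We claim that
\begin{equation}\label{noise}
\e\zeta_D\le C,\qquad \e\xi_D\le C^D,\qquad Q(P)\le C^D\cn{P}^2\quad(P\in\cP_D).
\end{equation}

Each sampled distribution has density at most $e^Y$ with respect to $F_0$. In a $\cn{\cdot}$-orthonormal basis, each entry of the matrix of $\widehat Q$ is a sum of sample means of functions bounded by $C^DH_D^2e^{CY}$. By \eqref{mom}, the entry has mean at most $C^D$ in absolute value and variance at most $C^D/N$. Summing over the entries gives the last two claims.

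For the first claim, expand $L_\theta(t)=\sum_m(\int a^md\theta)\,t^m/m!$ in \eqref{T}. This gives
\[
T(P,\theta)=T(P,0)+\sum_m\Big(\int a^md\theta\Big)T_m(P),
\]
where each $T_m$ is linear in $P$ and does not depend on $\theta$. We have $|t^m|/m!\le(2R)^{-|m|}e^{2R|t|_1}$, and the first partial derivatives of $t^m/m!$ obey $2R$ times this bound. Thus $T_m(P)$ is a sum of sample means of functions bounded by $C(2R)^{-|m|}w\{|P(\tz)|+|\nabla P(\tz)|\}$. Consequently,
\[
\operatorname{var}T_m(P)\le C(2R)^{-2|m|}Q(P)/N,\qquad\text{and likewise}\qquad \operatorname{var}T(P,0)\le CQ(P)/N.
\]
If a centered random linear functional $f$ on $\cP_D$ has $\operatorname{var}f(P)\le v^2Q(P)$, then $\e\sup_Pf(P)^2/Q(P)\le v^2d_D$, as one sees by diagonalizing $Q$. Since $|\int a^md\theta|\le e^{RB}R^{|m|}$ and $\sum_m2^{-|m|}=2^p$, the first claim follows.

\emph{Step 2: coverage.} By \eqref{noise}, Markov's inequality and a union bound, we can choose $C_1\ge2$ so that, with probability at least $1-\alpha$,
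\[
\zeta_D\le C_1D^2/2\quad\text{and}\quad\xi_D\le C_1^D\qquad\text{for all }D\ge1.
\]
Enlarge $C_1$ so that $\e\xi_D\le C_1^D$ and so that the bound in Proposition~\ref{bias} is at most $(\lambda_D/N)^{1/2}\cn{P}$. On the displayed event, $Q(P)\le\widehat Q(P)+\lambda_D\cn{P}^2$. At $\theta^o$, both $|T-\e T|$ and $|\e T|$ are then at most half of the right side of \eqref{set}. Thus $\theta^o\in\widehat\Theta$, which proves (i).

\emph{Step 3: size of the confidence set.} Let $\theta\in\widehat\Theta$ and $u=L_\theta(z)-L_{\theta^o}(z)$. Put $Z_D=1+\zeta_D+(\xi_D/C_1^D)^{1/2}$, so that $\e Z_D\le C$. Combining \eqref{set}, Step 1 and Proposition~\ref{bias} gives, for $D\le\log N$ and $P\in\cP_D$,
\begin{equation}\label{basic}
|\e_0\{P(z)u\}|\le CZ_DD^2(d_D/N)^{1/2}\{Q(P)+\lambda_D\cn{P}^2\}^{1/2}.
\end{equation}
Let $\Pi_D$ be the $L^2(F_0)$ projection onto $\{P(z):P\in\cP_D\}$. Apply \eqref{basic} to the polynomials $P^*$ of Assumption~\ref{a3} and use the last bound in \eqref{noise}. Simultaneously for all $\theta\in\widehat\Theta$,
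\begin{equation}\label{proj}
\|\Pi_Du\|\le Z_DC^D\eps .
\end{equation}

Since $\cE_k\le C$, Lemma~\ref{mod}(b) makes (ii) and (iii) trivial when $\eps$ exceeds a fixed constant. We may therefore assume that $\eps$ is small. Take $D=\lceil2\ell(\eps)/(1-\tau)\rceil$. Then $D\le\log N$, and \eqref{tail} gives $\|u-\Pi_Du\|\le\eps^{2+o(1)}\le\eps$. Hence $\e\sup_{\theta\in\widehat\Theta}\|u\|\le e^{C\ell(\eps)}\eps$. Lemma~\ref{mod}(c), with $t=e^{C\ell(\eps)}\eps\le1$, proves (ii).

\emph{Step 4: convex support.} We use the Markov inequality of \citet{wil}: on a convex body $\mathcal K$, every $P\in\cP_D$ satisfies $\sup_{\mathcal K}|\nabla P|\le C_{\mathcal K}D^2\sup_{\mathcal K}|P|$. Let $\mathcal K$ be the support of $y$, and shrink it by a factor $cD^{-2}$ about a maximizer of $|P|$. On this copy, $|P|$ is at least half of its maximum, and the copy has probability at least $cD^{-2q}$. Therefore
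\[
\sup_{\mathcal K}(|P|+|\nabla P|)\le CD^{q+2}\|P(y)\|.
\]
Take $P^*$ as in the proof of Lemma~\ref{suff}(a). It is constant in directions normal to the affine hull of the support of $z$. Since $Y\le B$, the last display and \eqref{env} give
\[
Q(P^*)\le C\,\e_0\{P^*(z)^2+|\nabla P^*(z)|^2\}+C^D\rho^2\cn{P^*}^2\le(CD^{2p+4}+C^D\rho^2)\|P^*(z)\|^2.
\]
For the $D$ of Step 3 we have $C^D=N^{o(1)}$, so $C^D(\rho^2+N^{-1/2}+N\rho^4)$ is bounded. Now \eqref{basic} gives $\|\Pi_Du\|\le CZ_DD^{4+3p/2}N^{-1/2}$. Also $\|u-\Pi_Du\|\le\eps\le2N^{-1/2}$. Lemma~\ref{mod}(c), with $t=N^{-1/2}$, proves (iii). \qed

\subsection{Proof of Theorem~\ref{lower}}

We use the following fact. Suppose that a mixture of alternatives, all with proportion $\pi_k'$, gives the data a law within total variation distance $d$ of the true law. A valid interval then contains both $\pi_k^o$ and $\pi_k'$ with true probability at least $1-2\alpha-d$. Hence
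\begin{equation}\label{two}
\e|I|\ge(1-2\alpha-d)\,|\pi_k'-\pi_k^o|.
\end{equation}

\emph{Part (i).} Choose $\theta_1\in\cM$ that is feasible for $\omega_k(n^{-1/2})$ and attains at least half of it. For $0<t\le b$, put $\theta'=\theta^o+t(\theta_1-\theta^o)$. Let $\pi_j'=\pi_j(\theta')$, let $\mu'$ be the restriction of $\theta'$ to $A$, and define
\begin{equation}\label{alt}
u=L_{\theta'}(z)-L_{\theta^o}(z),\qquad s_1=s+L_{\mu'}(z)-L_{\mu^o}(z).
\end{equation}
Then $s_1\ge s-tL_{\mu^o}(z)\ge0$, $\e_0(s_1\mid z)=L_{\mu'}(z)$ and $\e_0u=0$. Moreover,
\begin{equation}\label{ru}
r+u=\sum_{j<K}\pi_j'e^{z_j}+s_1.
\end{equation}
Thus $r+u$ is a test density in the model, with proportions $\pi_j'$. Its chi-square divergence from $r$ is $\e_0(u^2/r)\le t^2/(bn)$. Pinsker's inequality gives $d\le t/\sqrt{2b}$. Taking $t$ small in \eqref{two} proves (i).

\emph{Part (ii).} In this part the constants depend only on $\alpha,b,K,R$. The conditions of (i) hold with $b^2$ in place of $b$. With $n=N$, the alternative constructed there is bounded and has $\|\Delta\|=\|u\|\le N^{-1/2}\le\rho$. Hence $\e|I|\ge c\,\omega_k(N^{-1/2})$. By Lemma~\ref{mod}(a), it remains to prove $\e|I|\ge c\,\omega_k(\rho^2)$. We change the logits on a small hidden set and use that set to absorb the discrepancy $u$.

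\emph{Step 1: weights.} Choose $\theta_1\in\cM$ that is feasible for $\omega_k(\rho^2)$ and attains at least half of it. Define $\theta'$, $u$ and $s_1$ as in \eqref{alt}, with $t$ a sufficiently small constant. Then \eqref{ru} holds, and
\[
\|u\|\le t\rho^2,\qquad |u|\le Ct,\qquad b/2\le s_1\le2/b,\qquad \pi_K'=\e_0s_1\ge b/2 .
\]
The vector $e^z$, taken coordinatewise, lies in a fixed compact subset of the open positive orthant. That set lies in the interior of a simplex whose vertices $e^{t_1},\dots,e^{t_K}$ are in the open orthant. So there are weights $p_l(z)\ge c$ with
\[
\sum_{l=1}^Kp_l(z)=1,\qquad\sum_{l=1}^Kp_l(z)e^{t_l}=e^z .
\]
Put
\[
W_0=\sqrt t\,\rho^2,\qquad W=W_0+2|u|/b,\qquad G=\sum_lp_l(z)L_{\mu'}(t_l).
\]
Both $W$ and $G$ are functions of $z$. For small $t$, we have $W\le1/2$, $\e_0W\le2W_0$ and $c\le G\le C$. Define $\kappa$ by
\[
\pi_K'/\kappa=\e_0\{(1-W)s_1\}+\e_0(WG).
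\]
For small $t$, $\kappa^{-1}\ge1-W_0-Ct\rho^2+cW_0\ge1-W_0$. Also $\kappa^{-1}\le1+CW_0$. Therefore
\[
1-CW\le\kappa(1-W)\le1-2|u|/b .
\]
It follows that the function $S=s_1-u-\kappa(1-W)s_1$ satisfies
\[
0\le S\le CW,\qquad \e_0S=\kappa\,\e_0(WG).
\]
Finally, let $q_l=L_{\mu'}(t_l)\,\e_0(Wp_l)/\e_0(WG)$. These numbers sum to one.

\emph{Step 2: the alternative.} Suppose that each $x$ is assigned a state in $\{0,\dots,K\}$ so that, under $F_0$ and given $X_1$, state $0$ has probability $1-W$ and state $l\ge1$ has probability $Wp_l$. Define
\[
(z',s')=
\begin{cases}
(z,\ \kappa s_1)&\text{in state }0,\\
(t_l,\ q_lS/(Wp_l))&\text{in state }l\ge1.
\end{cases}
\]
Set $z_0'=0$, $dF_j'=e^{z_j'}dF_0$ and $r'=\sum_{j<K}\pi_j'e^{z_j'}+s'$. Averaging over the state and using \eqref{ru}, we obtain
\begin{equation}\label{match}
\e_0(e^{z'}\mid X_1)=e^z,\qquad \e_0(s'\mid X_1)=s_1-u,\qquad \e_0(r'\mid X_1)=r.
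\end{equation}
In particular, the $F_j'$ and $r'dF_0$ are probability measures, and $\e_0s'=\pi_K'$.

The state probabilities depend only on $z$. Given $z$ and state $0$, the mean of $s'$ is therefore $\kappa L_{\mu'}(z)$. Given state $l\ge1$, it is $q_l\e_0S/\e_0(Wp_l)=\kappa L_{\mu'}(t_l)$. Hence $\e_0(s'\mid z')=L_{\kappa\mu'}(z')$. So the alternative satisfies \eqref{model} exactly, with proportions $\pi_j'$.

The functions $z'$ and $r'$ are bounded by constants, and we choose $B_1$ to cover these bounds and those of the alternative from (i). In state $0$ we have $z'=\tz$ and $r'-\tr=u+(\kappa-1)s_1$. The learner's error at the alternative thus satisfies
\[
\e_0\Delta^2\le C(\e_0W+\|u\|^2+W_0^2)\le C\sqrt t\,\rho^2\le\rho^2 .
\]
So Assumption~\ref{a2} holds.

\emph{Step 3: hiding the states.} Draw independent uniform variables $\xi_0,\dots,\xi_{M-1}$ on $[0,1)$. Let $U'$ be the fractional part of $MU+\xi_{\lfloor MU\rfloor}$. Assign the state by locating $U'$ among consecutive intervals of lengths $1-W,Wp_1,\dots,Wp_K$. For each fixed $\xi$, the variable $U'$ is uniform and independent of $X_1$ under $F_0$, so Step 2 applies.

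Consider the event that the $N$ observations have distinct values of $\lfloor MU\rfloor$. For fixed data in this event, their values of $U'$ are independent and uniform as $\xi$ varies. By \eqref{match}, the joint density averaged over $\xi$ equals the true joint density on this event. The complement has true probability at most $N^2/M$, so $d\le N^2/M$. Letting $M\to\infty$ in \eqref{two} gives $\e|I|\ge(1-2\alpha)\,t\,\omega_k(\rho^2)/2$. \qed

\subsection{Proof of Theorem~\ref{rates}}

For the upper bounds it suffices to treat $k<K$, since $\pi_K=1-\sum_{k<K}\pi_k$. Write $\nu=\bar\theta-\bar\theta^o$ and $u=L_\nu(y)$. Let $P_D(x)=\sum_{|m|\le D}(\int a^md\nu)\,x^m/m!$ be the Taylor polynomial of $L_\nu$.

\emph{Part (i).} Constants may depend on $J$. Let $\mathcal B$ consist of $\bar v_0,\dots,\bar v_{K-1}$ and the support of $\bar\theta^o$. Put $M=2|\mathcal B|\le2(J+K)$ and $\kappa=\max_{|m|\le M}|\int a^md\nu|$.

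We first show that $\kappa$ controls all moments of $\nu$. For a unit vector $v$, let $f(x)=\prod_{b\in\mathcal B}(x-v^\T b)^2$. Divide to obtain $x^j=f(x)h_j(x)+r_j(x)$ with $\deg r_j<M$. Since $f$ is monic with bounded coefficients, induction on $j$ shows that the absolute coefficients of $h_j$ and $r_j$ sum to at most $C^{j+1}$. Now $f\ge0$, $\bar\theta\ge0$, and $f(v^\T a)$ vanishes on the support of $\bar\theta^o$. Hence $\int f(v^\T a)\,d\bar\theta=\int f(v^\T a)\,d\nu\le C\kappa$, and
\[
\Big|\int(v^\T a)^jd\nu\Big|\le\sup_{|x|\le R}|h_j(x)|\int f(v^\T a)\,d\bar\theta+\Big|\int r_j(v^\T a)\,d\nu\Big|\le C^{j+1}\kappa .
\]
By \eqref{tail}, $\|u-P_D(y)\|\le\kappa C^DD^{-(1-\tau)D}$. For $D\ge M$, \eqref{remez} gives
\[
\kappa\le C\cn{P_D}\le C^D\|P_D(y)\|\le C^D\|\Pi_Du\|+\kappa\,C^DD^{-(1-\tau)D}.
\]
Fix a constant $D$ for which the last term is at most $\kappa/2$. We may assume $D\le\log N$, since the result is trivial for bounded $N$. By \eqref{proj}, $\kappa\le CZ_D\eps$ for every $\theta\in\widehat\Theta$.

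Now define
\[
f_+(a)=\prod_{b\in\mathcal B\setminus\{\bar v_k\}}\frac{|a-b|^2}{|\bar v_k-b|^2},\qquad
f_-(a)=f_+(a)\Big(1-\frac{|a-\bar v_k|^2}{\sigma^2}\Big).
\]
By Assumption~\ref{a4}(ii), these polynomials have bounded coefficients, and their degrees are at most $M$. On the projection of $A\cup V$ they satisfy $f_-\le\mathbf 1_{\{\bar v_k\}}\le f_+$, with equality on $\mathcal B$. Thus $\int f_-d\nu\le\nu(\{\bar v_k\})\le\int f_+d\nu$, and $|\nu(\{\bar v_k\})|\le C\kappa$. By \eqref{atom}, $\cE_k\le CZ_D\eps$. Taking expectations proves (i).

\emph{Part (ii), upper bound.} Suppose that $\theta,\theta^o\in\cM$ and $\|u\|\le t$. Take $D=\lceil\ell(t)/(1-\tau)\rceil$. Then $C^D=t^{o(1)}$ and $D^{(1-\tau)D}=t^{-1+o(1)}$. By \eqref{tail} and \eqref{remez}, $\cn{P_D}\le t^{1-o(1)}$. Fix a small $\gamma>0$. For $|m|\le(1-\gamma)D$,
\[
\Big|\int a^md\nu\Big|\le|m|^{(1-\tau)|m|}\cn{P_D}\le t^{\gamma-o(1)}.
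\]
Choose $D_0$ and $f_0\in\cP_{D_0}$ with $f_0(\bar v_k)=1$ and $\sup_{\bar A}|f_0|\le e^{-(g_k-\gamma)D_0}$. Put
\[
f(a)=f_0(a)^i\prod_{l<K,\ l\ne k}\frac{|a-\bar v_l|^2}{|\bar v_k-\bar v_l|^2},\qquad i=\Big\lfloor\frac{(1-\gamma)D-2K}{D_0}\Big\rfloor .
\]
This polynomial has degree at most $(1-\gamma)D$, and its absolute coefficients sum to at most $C_\gamma^D$. It equals one at $\bar v_k$ and vanishes at the other $\bar v_l$. Therefore
\[
|\nu(\{\bar v_k\})|\le\Big|\int f\,d\nu\Big|+C\sup_{\bar A}|f|\le t^{\gamma-o(1)}+C_\gamma e^{-(g_k-\gamma)(1-\gamma)D}.
\]
The second term dominates. Letting $\gamma\downarrow0$ proves the upper bound in \eqref{worst}. The bound on $\e\,\cE_k$ follows from Theorem~\ref{upper}(ii), because $\ell(e^{C\ell(\eps)}\eps)\sim\ell(\eps)$.

\emph{Part (ii), lower bound.} Let $k<K$ and take $D=\lceil(1+\gamma)\ell(t)/(1-\tau)\rceil$. By the definition of $g_k$, every $P\in\cP_D$ satisfies $e^{-g_kD}|P(\bar v_k)|\le\sup_{a\in A}|P(\bar a)|$. The Hahn--Banach and Riesz theorems give a signed measure $\lambda=\lambda^+-\lambda^-$ on $A$, of total variation at most one, such that
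\[
\int P(\bar a)\,d\lambda(a)=e^{-g_kD}P(\bar v_k),\qquad P\in\cP_D .
\]
Define
\[
d\theta_1=e^{-a^\T z_*}\,d(\delta_{v_0}+e^{-g_kD}\delta_{v_k}+\lambda^-),\qquad d\theta_2=e^{-a^\T z_*}\,d(\delta_{v_0}+\lambda^+).
\]
The measures $\bar\theta_1$ and $\bar\theta_2$ have equal moments through order $D$. By \eqref{tail},
\[
\|L_{\theta_1}(z)-L_{\theta_2}(z)\|\le t^{1+\gamma+o(1)}=o(t).
\]
The normalizers $\e_0L_{\theta_i}(z)$ lie in $[1,C]$ and differ by $o(t)$. After normalization, both measures lie in $\cM$ and their transforms still differ by $o(t)$ in norm. Their values of $\pi_k$ differ by at least $ce^{-g_kD}-o(t)$, and so do their values of $\pi_K$. Since $e^{-g_kD}=t^{o(1)}$ and $\gamma$ is arbitrary, this proves the lower bound in \eqref{worst}, including for the index $K$.

Finally, take the normalized $\theta_2$ as the truth, with $s=L_{\mu^o}(z)$. Then $r\ge\pi_0^o\ge c$ and $s=\e_0(s\mid z)$. Theorem~\ref{lower}(i) applies with a fixed $b$ and gives the claim about oracle intervals. \qed

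\subsection{Proof of Proposition~\ref{class}}

Put $s_k=\pi_k^oe^{z_k}$ for $k<K$, and $s_K=s$. The loss of a classifier $\mathcal C$ is $\e_0\sum_kq(k,\mathcal C(X))s_k(X)$. The rule $\mathcal C_\theta$ minimizes the same expression with $\hat s_k$ in place of $s_k$. Its excess loss is therefore at most $2\sum_{k=0}^K\e_0|\hat s_k-s_k|$. For $k<K$, \eqref{mom} gives
\[
\e_0|\hat s_k-s_k|\le\cE_k+C\,\e_0(e^Y\Delta)\le\cE_k+C\rho .
\]
The term with $k=K$ is at most $\e_0|\tr-r|\le\rho$ plus the sum of the other terms. \qed

\end{document}
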